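# Two Periods Are as Good as Many: Learning Coarse Clusters from Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-robust tests do not need the true clusters. A few groups that leave the clusters intact are enough. I ask whether such groups can be learned from a panel that is too short to reveal the clusters themselves. In Gaussian panels with many hidden clusters of equal size, they cannot. Finding two independent halves takes as many periods, including the leading constant, as recovering almost every cluster. For the random effects model, with clusters of any size, I also find the best that can be done below this threshold. If the within-cluster correlation is $\rho$, no grouping rule captures more than a fraction $(2/\pi)\arcsin\rho$ of the variance that clustering is meant to correct for. A median split on a single first difference attains this bound. As a result, tests based on groups learned from a short panel over-reject, by amounts that I bound explicitly.

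## 1 Introduction

Suppose that a researcher observes $N$ units for $T$ periods,

$$Y_{it}=\beta+U_{it},$$

and wants to test a hypothesis about $\beta$. The units fall into $q$ independent clusters, but membership is not recorded. Cai (2021) proposes to estimate the clusters from the correlations between the units' histories. The estimates are then used in a clustered covariance estimator (CCE), or in the approximate randomization test (ART) of Canay, Romano and Shaikh (2017). His justification is that a long panel reveals the clusters exactly.

Recovery is much more than these tests require. The ART works with a handful of groups, and any unions of true clusters will do. Describing the true clusters takes about $\log_2 q$ bits per unit, whereas describing a division into two halves takes one. Moreover, exponentially many divisions are correct. It is therefore natural to ask whether a researcher who settles for coarse groups can manage with a shorter panel.

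I show that the answer is no. For any fixed, connected within-cluster correlation matrix there is an explicit constant $J$ with the following property. Slightly more than $(\log q)/J$ periods suffice to recover almost all clusters. With slightly fewer, every rule that produces two or more sizeable groups splits a positive fraction of the clusters.

For the random effects model I determine the best possible performance on both sides of the threshold. Clustering adds a term to the variance of the estimator of $\beta$. Let $A$ be the fraction of this term that a CCE based on the learned groups captures. For the best rule,

$$
A\;\longrightarrow\;
\begin{cases}
\dfrac{2}{\pi}\arcsin\rho & \text{if } 1\le T-1\le (1-\varepsilon)\dfrac{\log q}{J},\\[2ex]
1 & \text{if } T-1\ge (1+\varepsilon)\dfrac{\log q}{J}.
\end{cases}
$$

The first line does not depend on $T$. After the second period, further periods are asymptotically worthless for forming groups, until there are enough of them to recover the clusters. This holds whether the clusters are pairs or grow at an arbitrary rate, and it holds for rules with unlimited computing power.

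Section 2 sets out the model. Section 3 gives the optimal rules and the results. Section 4 discusses earlier work, Section 5 evaluates the bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Model and Assumptions

Limits are taken as $q\to\infty$, and $T\ge2$ may depend on $q$.

**Assumption 1 (Model).** The $N=nq$ units are placed uniformly at random in an unobserved $q\times n$ array. Its rows are the clusters, and $g(i)$ is the row of unit $i$. The errors of a given row in a given period are $\mathrm N(0,R)$, where $R$ is a positive definite correlation matrix. These vectors are independent across rows and periods, and independent of the placement.

The main results are lower bounds, so they also limit worst-case performance in any larger model. I use one of two conditions on $R$.

**Assumption 2 (Fixed Clusters).** The size $n\ge2$ and the matrix $R$ are fixed. The graph of nonzero entries of $R$ is connected.

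**Assumption 3 (Random Effects).** Every off-diagonal entry of $R$ equals a fixed $\rho\in(0,1)$. The size $n\ge2$ may depend on $q$ in any way.

Let $d=T-1$, and let $X_i\in\mathbb R^d$ be the demeaned history of unit $i$, written in an orthonormal basis. Write $X=(X_1,\dots,X_N)$. Given the array, $X$ is distributed as $d$ periods of errors and is independent of the unit means.

**Definition 1.** A *grouping rule* maps $X$, possibly with independent randomization, to a partition $S_1,\dots,S_{\hat q}$ of the units. It may use $n$, $q$ and $R$. Define

- $H=\sum_\ell(|S_\ell|/N)^2$, the concentration of the groups;
- $\sigma$, the fraction of clusters that meet more than one group;
- $\kappa$, the fraction of within-cluster pairs whose members share a group.

A sequence of rules is *nondegenerate* if $H$ is bounded above by a constant less than one. Its *captured share* is

$$A=\frac{\kappa-H}{1-H}.$$

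Thus $A=1$ when no cluster is split, and $A$ is near zero when units are grouped at random. Equation (2) below gives its interpretation in terms of variance.

**Definition 2.** For a partition $\mathcal P$ of $[n]=\{1,\dots,n\}$, let

$$I(\mathcal P)=\frac12\log\frac{\prod_{B\in\mathcal P}\det R_{BB}}{\det R},\qquad J=\min_{|\mathcal P|\ge2}\frac{I(\mathcal P)}{|\mathcal P|-1}.$$

The panel is *short* if $dJ\le(1-\varepsilon)\log q$, and *long* if $dJ\ge(1+\varepsilon)\log q$, for a fixed $\varepsilon\in(0,1)$.

The constant $J$ is the multivariate mutual information of Chan et al. (2015). It is positive under Assumption 2. Under Assumption 3, Lemma 6 shows that it equals

$$J_n=\frac12\left[\log\frac1{1-\rho}-\frac{\log(1+(n-1)\rho)}{n-1}\right].\tag{1}$$

## 3 The Proposed Method

### 3.1 Forming Groups

Two rules attain the bounds. The first is for short panels and requires no knowledge of the parameters.

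**Algorithm 1 (Median Split).**

1. Sort the units by $Y_{i2}-Y_{i1}$.
2. Put the lowest $\lfloor N/2\rfloor$ units in one group and the rest in the other.

The second is for long panels. It examines ordered $k$-tuples of distinct units. Under Assumption 2, set $k=n$ and $b=1$. Under Assumption 3, set $k=\min(n,k_0)$ for a constant $k_0$, and let $b$ be the number of ordered $k$-tuples in a cluster that contain two given members. Let $R_k$ be the leading $k\times k$ block of $R$.

**Algorithm 2 (Tuple Screening).**

1. Accept a tuple $(i_1,\dots,i_k)$ if $|X_{i_j}'X_{i_l}/d-(R_k)_{jl}|\le\delta$ for all $j,l$.
2. For each pair $i\neq i'$, count the accepted tuples containing both units. Divide by $b$, truncate at one, and call the result $\hat G_{ii'}$.
3. Among partitions into $q$ groups of size $n$, return one that minimizes $\sum_{i\ne i'}|\hat G_{ii'}-\mathbf 1\{i,i'\text{ share a group}\}|$.

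Algorithm 2 serves to show that the threshold is sharp. It is not designed to be fast.

### 3.2 Inference

To test $\beta=\beta_0$, put $Z_i=\sqrt T(\bar Y_i-\beta_0)$ and $Z(S)=\sum_{i\in S}Z_i$. The CCE and its $t$-statistic are

$$\hat v=\frac1{N(1-H)}\sum_\ell\Big(Z(S_\ell)-\frac{|S_\ell|}{N}Z([N])\Big)^2,\qquad \hat t=\frac{Z([N])}{\sqrt{N\hat v}}.$$

With equal groups, $1/(1-H)$ is the usual correction $\hat q/(\hat q-1)$, and $\hat t$ is also the statistic of Ibragimov and Müller (2010).

Under Assumption 3 the target of $\hat v$ is $v=1+(n-1)\rho$. Appendix A.2 shows that

$$E[\hat v\mid g,S_1,\dots,S_{\hat q}]=1+(n-1)\rho A.\tag{2}$$

The ART compares $|Z([N])|$ with $|\sum_\ell\epsilon_\ell Z(S_\ell)|$ over all $\epsilon\in\{-1,1\}^{\hat q}$. Its $p$-value $\hat p$ is the fraction of sign vectors that give a larger value, plus an independent uniform multiple of the fraction that tie. It rejects when $\hat p\le\alpha$. With equal groups, this is the usual sign-change test on the group-by-group estimates.

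### 3.3 Theoretical Results

**Theorem 1 (Coarse Groups Are No Easier).** Suppose Assumptions 1 and 2 hold.

(a) There is a constant $c(R)>0$ such that, in short panels, every sequence of rules satisfies
$$\sigma\ge c(R)(1-H)-o_P(1).$$

(b) In long panels, Algorithm 2 with a sufficiently small fixed $\delta$ satisfies $\sigma\to0$ in probability.

Let $\Gamma_\rho(s,s')=P(\Phi(\zeta)\le s,\ \Phi(\zeta')\le s')$, where $\zeta$ and $\zeta'$ are jointly standard normal with correlation $\rho$. Define

$$\Lambda(s)=\Gamma_\rho(s,s),\qquad \theta=\frac2\pi\arcsin\rho.$$

**Theorem 2 (Two Periods Are as Good as Many).** Suppose Assumptions 1 and 3 hold.

(a) In short panels, every sequence of rules satisfies
$$\kappa\le\sum_\ell\Lambda(|S_\ell|/N)+o_P(1)\le H+\theta(1-H)+o_P(1).$$
In particular, $A\le\theta+o_P(1)$ for nondegenerate rules. If $H\to0$ in probability, then $\kappa\to0$ in probability.

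(b) For every $T\ge2$, Algorithm 1 satisfies $A\to\theta$ in probability.

(c) In long panels, Algorithm 2 satisfies $\kappa\to1$ in probability, provided the constant $k_0$ is large enough and $\delta$ is small enough. Hence $A\to1$ in probability for every nondegenerate merging of its groups.

The corollaries concern rejection under the null, with Assumptions 1 and 3 in force. They involve

$$\lambda=\frac{1+(n-1)\rho\theta}{1+(n-1)\rho},$$

which is bounded away from one uniformly in $n$.

**Corollary 1 (CCE-based Test).** In short panels, for every nondegenerate sequence of rules and every fixed $c>0$,
$$P(|\hat t|>c)\ge2\Phi(-c\sqrt\lambda)-o(1).$$
If $H\to0$ in probability, $\lambda$ may be replaced by $1/v$. If the rule returns a fixed number $\hat q\ge2$ of equal groups, then
$$P(|\hat t|>c)\ge P(|t_{\hat q-1}|>c\sqrt\lambda)-o(1).$$

**Corollary 2 (ART-based Test).**

(a) In short panels, every sequence of rules satisfies
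$$\int_0^1\big[P(\hat p\le\alpha)-\alpha\big]\,d\alpha\ \ge\ \frac{(1-\lambda)E[1-H]}{2\pi}-o(1).$$

(b) If also $H\to0$ in probability, then for each $\alpha\in(0,1)$,
$$P(\hat p\le\alpha)=2\Phi\big(\Phi^{-1}(\alpha/2)/\sqrt v\big)+o(1).$$

(c) In long panels, merge the groups of Algorithm 2 into a fixed number $\hat q\ge2$ of equal groups, where $\hat q$ divides $q$. Then $P(\hat p\le\alpha)\to\alpha$.

The rejection rate in (b) is that of a test that ignores clustering altogether.

**Remark 1.** The theorems also hold for rules that use the entire panel, with $d=T$: reveal $\beta$ and take $X_i=(U_{it})_{t\le T}$. This covers Cai's algorithm. The corollaries need the groups to be independent of the unit means given the array. They cover his algorithm when it is applied to unit-demeaned data.

**Remark 2.** Suppose a cluster's errors have covariance $R\otimes\Omega$, where $\Omega$ is a known nonsingular serial covariance matrix. Whitening the $X_i$ restores the model above, so the theorems are unchanged. With equal cluster sizes, Cai's simulation design has this form with $\rho=1/2$, and then $\theta=1/3$.

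## 4 Relation to Existing Literature

### 4.1 Inference with Learned Clusters

Cai (2021) gives sufficient conditions for exact recovery and deduces size control. Cao et al. (2021) learn groups from an observed dissimilarity measure. Leung (2023) shows that groups in an observed network must have low conductance to be asymptotically independent, and that some networks have no such groups. Here perfect groups always exist, and the obstacle is finding them.

This obstacle is specific to methods that partition the units. Under Assumption 1, the $t$-test on the $T$ cross-sectional averages is exact. Bai, Choi and Liao (2020) also avoid partitions, by thresholding pairwise covariances. The lower bounds do not apply to either approach.

### 4.2 Recovery Thresholds

The closest work is Wang and Hu (2026), who study the matching of a fixed number of shuffled views of the same objects. They prove that $dJ=\log q$ is the threshold for almost exact recovery. Below it, some pairs of views cannot be matched on any positive fraction of objects. Wee et al. (2026) had proved such an all-or-nothing result for two views in high dimension. For large clusters, $J_n$ tends to the Gaussian channel capacity, which Romanov, Bendory and Ordentlich (2022) identify as the threshold for learning mixture centers.

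The location of the recovery threshold is therefore known in closely related models, and my long-panel proof adapts the first-moment argument used by Wang and Hu. The contribution here is Theorems 1(a) and 2(a).

These do not follow from the impossibility of recovery. If an oracle revealed one correct division into halves, the coarse problem would be solved. Yet each half would be a short panel with $q/2$ clusters, so recovery would remain impossible. The matching converses above control information to within $o(q\log q)$, which cannot detect such an oracle. The present proof controls it to within $o(N)$. This precision gives the exact value $\theta$, for any cluster size.

### 4.3 Noise Stability and Subsampling

The constant $\theta$ comes from Borell's (1985) inequality, which applies to a fixed classifier of individual histories. The work lies in showing that a rule which inspects all histories at once can do no better. Andoni and Razenshteyn (2016) prove a reduction of this kind for locality-sensitive hashing, under a restriction on the complexity of the hash function. I impose no such restriction.

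Two steps use ideas from elsewhere. Lemma 3 is a subsampling result in the line of Feige and Schechtman (2002), Alon et al. (2003) and Barak et al. (2011). It uses their device of describing a cut through a small subsample. Lemma 4 reveals clusters one at a time, as in Radhakrishnan's (1997) entropy proof of Brègman's theorem.

## 5 Numerical Illustration

The table evaluates the asymptotic formulas. It is not a simulation. The threshold uses $q=10{,}000$. The last two columns are the lower bounds of Corollary 1 for a nominal 5% test with $c=1.96$.

| $\rho$ | $n$ | $(\log q)/J$ | $\theta$ | Any nondegenerate rule | Many small groups |
|---|---|---|---|---|---|
| 0.2 | 2 | 451 | 0.13 | 0.07 | 0.07 |
| 0.2 | 10 | 169 | 0.13 | 0.19 | 0.24 |
| 0.2 | $\infty$ | 83 | 0.13 | 0.48 | 1 |
| 0.5 | 2 | 64 | 0.33 | 0.08 | 0.11 |
| 0.5 | 10 | 37 | 0.33 | 0.19 | 0.40 |
| 0.5 | $\infty$ | 27 | 0.33 | 0.26 | 1 |

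Large, weakly correlated clusters produce the greatest distortion. They account for most of the variance, and learned groups capture little of it.

## 6 Conclusion

Asking for a few independent groups instead of the true clusters does not shorten the required panel. In the random effects model, a short panel is no more useful for this purpose than its first two periods. The results leave open the critical window $dJ\sim\log q$, as well as the exact constants for unequal clusters or non-Gaussian errors.

## Appendix A: Proofs

### A.1 Proof of Theorems 1 and 2

I use two published inequalities. In both, $(W_1,W_2)$ is jointly Gaussian, $F_1$ and $F_2$ are Borel sets, and $s_j=P(W_j\in F_j)$.

- **Borell (1985).** If $W_1,W_2\sim\mathrm N(0,I_d)$ have cross-covariance $\tau I_d$ with $\tau\in(0,1)$, then $P(W_1\in F_1,W_2\in F_2)\le\Gamma_\tau(s_1,s_2)$.
- **Kolmogorov and Rozanov (1960).** The maximal correlation of $W_1$ and $W_2$ equals their largest canonical correlation $\tau$. Hence the same probability is at most $s_1s_2+\tau\sqrt{s_1(1-s_1)s_2(1-s_2)}$.

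Lemmas 2–4 share the following setting. Fix a nondegenerate centered Gaussian vector, divided into $k\ge2$ subvectors called *views*. Let $W=(W_1,\dots,W_k)$ collect $d$ independent copies of it, and let $\mu_j$ be the law of $W_j$.

For nonempty $B\subseteq[k]$, let $L_B$ be the density of $(W_j)_{j\in B}$ with respect to $\bigotimes_{j\in B}\mu_j$. Put $I_B=d^{-1}E\log L_B(W)$ and $I=I_{[k]}$. Assume that $I>0$ and

$$dI_B\le(1-\varepsilon)(|B|-1)\log q\quad\text{for all }B.\tag{3}$$

In particular, $d=O(\log q)$. Define

$$D=q^{1-\varepsilon/2},\qquad K=L_{[k]}\,\mathbf 1\{L_B\le D^{|B|-1}\text{ for all }B\}.$$

Let $\Psi$ be a continuous function on $[0,1]^2$, not depending on $d$, such that $P(W_1\in F_1,W_2\in F_2)\le\Psi(\mu_1(F_1),\mu_2(F_2))$ for all Borel sets. Let $W^1,\dots,W^q$ be independent copies of $W$. Shannon entropy is denoted by $\operatorname{Ent}$.

**Lemma 1 (Approximate Posteriors).** Let $e^*$ take finitely many values. Let $w(e)\ge0$ be $\mathcal F$-measurable weights with $w(e^*)>0$, and put
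$$\xi=E[-\log w(e^*)]-\operatorname{Ent}(e^*\mid\mathcal F)+E\sum_ew(e)-1.$$
Then $\xi\ge0$. For all $\mathcal F$-measurable $\psi(e)\in[0,1]$,
$$E\psi(e^*)\le E\sum_ew(e)\psi(e)+2\sqrt\xi.$$

**Lemma 2 (Truncation).**

(a) $E\log(K(W)+1/q)\ge dI-o(1)$.

(b) If $a_1,\dots,a_k$ take $u$ distinct values, then $EK(W_1^{a_1},\dots,W_k^{a_k})\le D^{k-u}$.

(c) The marginal $K_B=\int K\prod_{j\notin B}d\mu_j$ is at most $D^{|B|-1}$.

**Lemma 3 (Sample Cuts).** For $C_1,C_2\subseteq[q]$, let $M(C_1,C_2)$ be the average, over distinct $a_1,\dots,a_k\in[q]$, of
$$K(W_1^{a_1},\dots,W_k^{a_k})\,\mathbf 1\{a_1\in C_1,\ a_2\in C_2\}.$$
Then
$$E\max_{C_1,C_2}\big(M(C_1,C_2)-\Psi(|C_1|/q,|C_2|/q)\big)_+\to0.$$

**Lemma 4 (Shuffled Views).** An observer sees the $k$ lists $(W_j^a)_{a\le q}$, each shuffled by an independent uniform permutation. The observer marks some entries of lists 1 and 2, possibly using independent randomization. Let $s_1$ and $s_2$ be the marked fractions. Let $s_{12}$ be the fraction of indices $a$ for which both $W_1^a$ and $W_2^a$ are marked. Uniformly over observers,
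$$E\big(s_{12}-\Psi(s_1,s_2)\big)_+\to0.$$

For a set $S$ of units, let $\kappa(S)$ be the fraction of within-cluster pairs with both members in $S$.

**Lemma 5 (One Group).** Suppose Assumptions 1 and 3 hold and the panel is short. Uniformly over possibly randomized rules that select a set $S$ from $X$,
$$E\big(\kappa(S)-\Lambda(|S|/N)\big)_+\to0.$$

**Lemma 6 (Constants).**

(a) The sequence $J_n$ in (1) increases to $J_\infty=-\frac12\log(1-\rho)$. Under Assumption 3, $J=J_n$.

(b) $\Lambda(s)\le s^2+\theta s(1-s)$, and $\Lambda(s)/s\to0$ as $s\to0$.

#### A.1.1 Main Proof

*Theorem 1(a).* Take as views the blocks of a partition of the columns that attains $J$. Then $I=(k-1)J$. Merging the views in a proper subset $B$ gives a partition with $k-|B|+1\ge2$ blocks, so minimality implies $I-I_B\ge(k-|B|)J$. Thus $I_B\le(|B|-1)J$, and (3) holds.

Let $\tau$ be the largest canonical correlation between views 1 and 2. It does not depend on $d$, and $\tau<1$ because $R$ is positive definite. Take $\Psi$ from the Kolmogorov–Rozanov inequality.

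The observer of Lemma 4 can simulate the panel by assigning unit labels uniformly at random to the $N$ histories in the lists. The observer then runs the rule and forms a set $S$ by including each group independently with probability $1/2$. Put $s=|S|/N$. Fix one column from each of views 1 and 2, and mark an entry when its unit in that column belongs to $S$.

A cluster with exactly one mark is split. By Lemma 4 and the inequality between arithmetic and geometric means,

$$\sigma\ge s_1+s_2-2s_{12}\ge(1-\tau)\big[s_1(1-s_2)+s_2(1-s_1)\big]-\eta,$$

where $\eta\ge0$ and $E\eta\to0$. Unsplit clusters contribute equally to $s_j$ and $s$, so $|s_j-s|\le\sigma$. The bracket is therefore at least $2s(1-s)-2\sigma$, which gives

$$3\sigma\ge2(1-\tau)s(1-s)-\eta.$$

The average of $s(1-s)$ over the choice of groups in $S$ is $(1-H)/4$. This proves the claim with $c(R)=(1-\tau)/6$.

*Theorem 2(a).* Fix $\delta\in(0,1/2)$. Keep the groups whose share of the units is at least $\delta$. Pack the other groups into bins of share at most $2\delta$, all but one of which have share at least $\delta$. This leaves at most $1+1/\delta$ sets and does not decrease $\kappa$. Applying Lemma 5 to each set gives

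$$\kappa\le\sum_\ell\Lambda(|S_\ell|/N)+\sup_{0<s\le2\delta}\frac{\Lambda(s)}s+o_P(1).$$

Let $\delta\to0$. Both stated inequalities follow from Lemma 6(b). The last assertion follows because every share is at most $\sqrt H$.

*Theorem 2(b).* First split the units by the sign of $Y_{i2}-Y_{i1}$. Two members of a cluster have the same sign with probability $(1+\theta)/2$. Clusters are independent, so Chebyshev's inequality shows that $\kappa\to(1+\theta)/2$ and that both shares tend to $1/2$, uniformly in $n$. Passing to the median split moves $o_P(N)$ units, each of which changes $\kappa$ by at most $2/N$. Since $H\to1/2$, we obtain $A\to\theta$.

*Theorems 1(b) and 2(c).* Let $J'$ be the constant of Definition 2 for $R_k$. We may assume $dJ'\ge(1+\varepsilon/2)\log q$. Under Assumption 3 this follows from Lemma 6(a) when $k_0$ is large.

Under Assumption 2, call a tuple *correct* if it is a row of the array, in order. Under Assumption 3, call it correct if it lies in one cluster. Every within-cluster pair belongs to exactly $b$ correct tuples, and $b$ is of order $n^{k-2}$. Since $d\to\infty$, the expected number of rejected correct tuples is $o(qn^k)$.

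Now take a tuple that meets $u\ge2$ clusters. Its per-period covariance $R'$ is block diagonal along a partition of $[k]$ with $u$ blocks. Only finitely many matrices $R'$ occur. Among laws that factor along this partition, the product of the marginals minimizes the divergence from $\mathrm N(0,R_k)$. Hence

$$\operatorname{KL}\big(\mathrm N(0,R_k)\,\|\,\mathrm N(0,R')\big)\ge(u-1)J'.$$

The log likelihood ratio of $R_k$ against $R'$ is affine in the sample second moments. On the acceptance region it is therefore at least $d[(u-1)J'-O(\delta)]$. For small $\delta$, the tuple is accepted with probability at most $q^{-(u-1)(1+\varepsilon/4)}$. There are $O(q^un^k)$ such tuples, so the expected number accepted is $o(qn^k)$.

Let $G_{ii'}=\mathbf 1\{g(i)=g(i')\}$. Then $\sum_{i\ne i'}|\hat G_{ii'}-G_{ii'}|$ is at most $k^2/b$ times the total of the two counts above, and so is $o_P(qn^2)$. By the triangle inequality, the returned partition is at most twice this distance from $G$. Hence $\kappa\to1$. For fixed $n$, also $\sigma\le n^2(1-\kappa)\to0$. ∎

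#### A.1.2 Proof of Lemma 1

Let $x(e)=P(e^*=e\mid\mathcal F)$. Since $\log y\le2(\sqrt y-1)$,

$$\xi=E\sum_e\big[x\log(x/w)-x+w\big]\ge E\sum_e(\sqrt x-\sqrt w)^2.$$

Also $(x-w)_+\le2\sqrt x\,|\sqrt x-\sqrt w|$. Cauchy–Schwarz gives $E\sum_e(x-w)_+\le2\sqrt\xi$, which implies the claim. ∎

#### A.1.3 Proof of Lemma 2

(a) Each $\log L_B(W)$ is a sum of $d=O(\log q)$ independent copies of a fixed variable whose moment generating function is finite near zero. By (3), truncation requires one of these sums to exceed its mean by $(\varepsilon/2)\log q$. By Chernoff's bound this has probability $O(q^{-c})$ for some $c>0$. Moreover,

$$\log(K+1/q)\ge\log L_{[k]}-(\log L_{[k]}+\log q)\mathbf 1\{K=0\}.$$

By Cauchy–Schwarz, the last term has expectation $O(q^{-c/2}\log q)$.

(b) The density of the tuple with respect to $\bigotimes_j\mu_j$ is $\prod_BL_B$, where $B$ runs over the $u$ blocks of equal indices. This is at most $D^{k-u}$ wherever $K>0$, and $\int K\prod_j d\mu_j\le1$.

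(c) We have $K\le L_{[k]}\mathbf 1\{L_B\le D^{|B|-1}\}$. Integrate over the coordinates outside $B$. ∎

#### A.1.4 Proof of Lemma 3

*Step 1: Independent samples.* Put $p=\lfloor q/k\rfloor$. Choose disjoint sets $O_1,\dots,O_k\subseteq[q]$ of size $p$ uniformly at random. Let $\hat\mu_j$ be the empirical law of $(W_j^a)_{a\in O_j}$. Given the $O_j$, these are $k$ independent i.i.d. samples.

I will construct $\Delta\ge0$ with $E\Delta\to0$ and the following property. For all Borel sets $F_j$ there are Borel sets $F_j'$ with $\mu_j(F_j')=\hat\mu_j(F_j)$ and

$$\int_{\prod F_j}K\prod_jd\hat\mu_j\le\int_{\prod F'_j}K\prod_jd\mu_j+\Delta.\tag{4}$$

This suffices. Take $F_j=\{W_j^a:a\in C_j\}$ for $j=1,2$, and the whole space for $j>2$. Since $K\le L_{[k]}$, the right side is at most

$$\Psi\big(|C_1\cap O_1|/p,\ |C_2\cap O_2|/p\big)+\Delta.$$

Now average over the $O_j$, holding the data and $C_1,C_2$ fixed. The left side of (4) becomes $M(C_1,C_2)$. The arguments of $\Psi$ have means $|C_j|/q$ and variances at most $1/p$. The lemma then follows from the uniform continuity of $\Psi$.

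*Step 2: Replacing one sample at a time.* At stage $j$, let $\nu_l=\mu_l$ for $l<j$ and $\nu_l=\hat\mu_l$ for $l>j$. Let $\mathcal H_j$ be the class of all functions

$$h(x)=\int K(x,z)\prod_{l\ne j}\mathbf 1_{F_l}(z_l)\,\nu_l(dz_l),$$

where $x$ is the $j$th argument of $K$ and the $F_l$ are arbitrary Borel sets. This class is independent of sample $j$. Define

$$\Delta_j=\sup_{h\in\mathcal H_j,\ t\ge0}\int(h-t)_+\,d(\hat\mu_j-\mu_j).$$

Since $K$ is bounded, the supremum can be restricted to a countable generating algebra of sets, so it is measurable.

Fix $h\in\mathcal H_j$ and a set $F_j$ with $\hat\mu_j(F_j)=s$. Because $\mu_j$ is atomless, there are $t\ge0$ and $F_j'$ with $\mu_j(F_j')=s$ and $\{h>t\}\subseteq F_j'\subseteq\{h\ge t\}$. Then

$$\int_{F_j}h\,d\hat\mu_j\le ts+\int(h-t)_+\,d\hat\mu_j\le\int_{F'_j}h\,d\mu_j+\Delta_j.$$

Applying this for $j=1,\dots,k$ proves (4) with $\Delta=\sum_j\Delta_j$. It remains to show that $E\Delta_j\to0$.

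*Step 3: A small subsample.* Let $m=\lceil D\rceil$, which is at most $p$ for large $q$. For each $l\ne j$, draw $z_{l1},\dots,z_{lm}$ independently from $\nu_l$. For $\omega\in\{0,1\}^{(k-1)\times m}$, define

$$h_\omega(x)=m^{1-k}\sum_{(r_l)_{l\neq j}}K\big(x,(z_{lr_l})_{l\ne j}\big)\prod_{l\ne j}\omega_{lr_l}.$$

Every $h\in\mathcal H_j$ equals $E_zh_\omega$ for the choice $\omega_{lr}=\mathbf 1_{F_l}(z_{lr})$. Let $h_{\mathbf 1}$ correspond to $\omega\equiv1$. It dominates every $h_\omega$, and $\bar h=E_zh_{\mathbf 1}$ dominates $\mathcal H_j$.

To bound $Eh_{\mathbf 1}(x)^2$ for $x\sim\mu_j$, expand the square as an average over two independent index vectors. In coordinate $l$, they select the same underlying draw from $\mu_l$ with probability at most $1/m+1/p\le2/m$, independently across $l$. Otherwise they select independent draws. If $B$ is the set of coinciding coordinates, the conditional expectation of the product is $\int K_{B\cup\{j\}}^2\le D^{|B|}$, by Lemma 2(c). Therefore

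$$E\bar h(x)^2\le Eh_{\mathbf 1}(x)^2\le(1+2D/m)^{k-1}\le3^{k}.\tag{5}$$

Let $x_1,\dots,x_p$ be sample $j$, and let $\epsilon_i$ be independent random signs. Jensen's inequality, the sub-Gaussian maximal inequality over at most $2^{km}$ choices of $\omega$, and (5) give

$$E\sup_{h\in\mathcal H_j}\frac1p\sum_i\epsilon_ih(x_i)\le E\max_\omega\frac1p\sum_i\epsilon_ih_\omega(x_i)\le\sqrt{\frac{2km\,3^k}{p}}.$$

*Step 4: Conclusion.* For $t>p^{1/4}$, use $(h-t)_+\le p^{-1/4}\bar h^2$ and (5). For $t\le p^{1/4}$, use symmetrization and then the contraction principle for $y\mapsto y_+$ (Boucheron et al., 2013, Chapter 11). Together these give

$$E\Delta_j\le3^kp^{-1/4}+2\sqrt{2km\,3^k/p}+2p^{-1/4}\to0.\qquad∎$$

#### A.1.5 Proof of Lemma 4

None of the bounds below depends on the observer, so we may condition on any randomization. Let $\mathcal D$ denote the shuffled lists. Let $e_a\in[q]^k$ record the positions of $W_1^a,\dots,W_k^a$ in them.

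The vector $(e_1,\dots,e_q)$ has entropy $k\log q!$. Its mutual information with $\mathcal D$ is at most $qdI$, which is the divergence of the conditional law of $\mathcal D$ from $\bigotimes_j\mu_j^{\otimes q}$. The variable $s_{12}$ takes at most $q+1$ values. Let $\mathcal F_r$ be generated by $\mathcal D$, $s_{12}$ and $e_{r+1},\dots,e_q$. The chain rule gives

$$\sum_{r=1}^q\operatorname{Ent}(e_r\mid\mathcal F_r)\ge k\log q!-qdI-\log(q+1).\tag{6}$$

Given $\mathcal F_r$, each list has $r$ unused positions, so there are $r^k$ candidates $e$ for $e_r$. Write $\mathcal D_e$ for the entries at positions $e$. Put $r_0=\lfloor q^{1-\varepsilon/4}\rfloor$ and give the candidates the weights

$$w_r(e)=\begin{cases}r^{-k}\big(K(\mathcal D_e)+1/q\big)&\text{if } r>r_0,\\ r^{-k}&\text{if } r\le r_0.\end{cases}$$

There are $O(r^u)$ candidates that draw on exactly $u$ of the copies $W^a$. For $r>r_0$, Lemma 2(b) shows that those with $u<k$ have total expected weight $O(D/r_0)=o(1)$. Those with $u=k$ have total expected weight at most $1+1/q$.

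Let $\xi_r$ be the quantity in Lemma 1 for $(e_r,\mathcal F_r,w_r)$. Since $\sum_r\log r^k=k\log q!$, inequality (6) and Lemma 2(a) imply

$$\sum_r\xi_r\le r_0dI+\log(q+1)+o(q)=o(q).$$

The $\xi_r$ are nonnegative. We can therefore choose a nonrandom $r$ with $r/q\to1$ and $\xi_r\to0$.

Let $\mathcal B=\{s_{12}>\Psi(s_1,s_2)\}$, which belongs to $\mathcal F_r$. Let $\psi(e)$ indicate that $\mathcal B$ occurs and that the first two positions in $e$ are marked. Given $\mathcal D$, the $e_a$ are exchangeable, and $s_{12}$ is a symmetric function of them. Hence $E\psi(e_r)=E[\mathbf 1_{\mathcal B}s_{12}]$.

Let $C_j=\{a:W_j^a\text{ is marked}\}$. Apply Lemma 1, discard the candidates with $u<k$, and extend the remaining sum to all distinct indices in $[q]$. Lemma 3 then gives

$$E[\mathbf 1_{\mathcal B}s_{12}]\le(q/r)^kE[\mathbf 1_{\mathcal B}M(C_1,C_2)]+o(1)\le E[\mathbf 1_{\mathcal B}\Psi(s_1,s_2)]+o(1).$$

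By the definition of $\mathcal B$, this is the claim. ∎

#### A.1.6 Proof of Lemma 5

It suffices to treat an arbitrary sequence of deterministic rules. By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

Let $s=|S|/N$, and let $s_j$ be the fraction of column $j$ of the array that lies in $S$. Given $X$ and $g$, the orders within the rows are independent and uniform, because $R$ is exchangeable. Hence

$$E(s_j-s)^2\le1/q.\tag{7}$$

*Case 1: $n$ is constant.* Take the $n$ columns as views. For $|B|\ge2$ we have $I_B=(|B|-1)J_{|B|}$, so Lemma 6(a) gives (3). As in the main proof, the observer of Lemma 4 can simulate the rule. Apply that lemma to each pair of columns, with $\Psi=\Gamma_\rho$. The average of the resulting fractions $s_{jl}$ is $\kappa(S)$. The claim follows from (7).

*Case 2: $n\to\infty$.* Write $X_i=\sqrt\rho\,V_{g(i)}+\sqrt{1-\rho}\,\tilde X_i$, where the $V_a$ and $\tilde X_i$ are independent $\mathrm N(0,I_d)$ vectors. Use the two views $W=(X_i,V_{g(i)})$, with $\Psi=\Gamma_{\sqrt\rho}$. Here $I=J_\infty$. Since $J_n\to J_\infty$, condition (3) holds for large $q$ with $\varepsilon/2$ in place of $\varepsilon$.

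Let $f_a$ be the fraction of cluster $a$ that lies in $S$, and put

$$Q=\frac1q\sum_af_a^2=\frac1N\sum_{i\in S}f_{g(i)}.$$

Then $\kappa(S)=q^{-1}\sum_af_a(nf_a-1)/(n-1)\le Q$.

Let $\mathcal F$ be generated by $X$, the $V_a$ and the $f_a$. We have three bounds:

- By Stirling's inequalities, $\operatorname{Ent}(g)=\log\big(N!/(n!)^q\big)\ge N\log q-q(1+\log n)$.
- The mutual information between $g$ and $(X,V)$ is at most $NdI$, by comparison with independent standard normal vectors.
- The vector $(f_a)$ has entropy at most $q\log(n+1)$.

Because $n\to\infty$, subadditivity gives

$$\sum_i\operatorname{Ent}(g(i)\mid\mathcal F)\ge\operatorname{Ent}(g\mid\mathcal F)\ge N\log q-NdI-o(N).$$

Apply Lemma 1 to each $g(i)$, with weights $w_i(a)=(K(X_i,V_a)+1/q)/q$. Lemma 2(b) gives $E\sum_aw_i(a)\le1+(D+1)/q$. Together with Lemma 2(a) and the last display, this yields $N^{-1}\sum_i\xi_i\to0$.

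Let $\mathcal B=\{Q>\Lambda(s)\}$, which belongs to $\mathcal F$, and take $\psi_i(a)=\mathbf 1_{\mathcal B}\mathbf 1\{i\in S\}f_a$. Average over $i$. The terms with $a=g(i)$ contribute $O(D/q)$, so

$$E[\mathbf 1_{\mathcal B}Q]\le E[\mathbf 1_{\mathcal B}\bar M]+o(1),\qquad \bar M=\frac1{N(q-1)}\sum_{i\in S}\sum_{a\ne g(i)}f_aK(X_i,V_a).\tag{8}$$

The units in column $j$, paired with their cluster effects, form $q$ independent copies of $W$. Let $M_j$ be the corresponding average in Lemma 3, and let $\eta_j$ be the maximum appearing there. Then $E\eta_j$ does not depend on $j$ and tends to zero. Let $C^j$ be the set of rows whose $j$th unit is in $S$, and let $u(t)$ be the fraction of rows with $f_a>t$. Then

$$\bar M=\frac1n\sum_j\int_0^1M_j\big(C^j,\{a:f_a>t\}\big)\,dt\le\frac1n\sum_j\Big[\int_0^1\Gamma_{\sqrt\rho}(s_j,u(t))\,dt+\eta_j\Big].$$

Hold the data fixed, and let $\zeta,\zeta'$ be jointly standard normal with correlation $\sqrt\rho$. The variable $f(\zeta')=\int_0^1\mathbf 1\{\Phi(\zeta')\le u(t)\}\,dt$ has the empirical distribution of the $f_a$, so its second moment is $Q$. The variable $P(\Phi(\zeta)\le s_j\mid\zeta')$ has second moment $\Lambda(s_j)$, because two conditionally independent copies of $\zeta$ have correlation $\rho$. The integral in brackets is the expected product of these two variables. By Cauchy–Schwarz, it is at most $\sqrt{\Lambda(s_j)Q}$.

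Combining this with (7) and (8) gives $E\big[\mathbf 1_{\mathcal B}\big(Q-\sqrt{\Lambda(s)Q}\big)\big]\to0$. On $\mathcal B$ we have $Q-\Lambda(s)\le2\big(Q-\sqrt{\Lambda(s)Q}\big)$, and the claim follows. ∎

#### A.1.7 Proof of Lemma 6

(a) Let $\iota_a$ be $-\frac12\log\det$ of the $a\times a$ equicorrelation matrix. Then $\iota_1=0$ and $\iota_a=(a-1)J_a$. The increment $\iota_a-\iota_{a-1}$ is $-\frac12\log$ of the variance of one coordinate given $a-1$ others, so it increases with $a$. Therefore the running average $J_a$ increases, and its limit follows from (1). Finally,

$$I(\mathcal P)=\iota_n-\sum_{B\in\mathcal P}\iota_{|B|}\ge(|\mathcal P|-1)J_n,$$

with equality for the partition into singletons.

(b) Put $z=\Phi^{-1}(s)$. The derivative of the bivariate normal distribution function with respect to the correlation is its density. Thus

$$\Lambda(s)-s^2=\int_0^\rho\frac{e^{-z^2/(1+y)}}{2\pi\sqrt{1-y^2}}\,dy.$$

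The same integral over $[0,1]$ equals $s(1-s)$. The numerator is nondecreasing in $y$. Hence the share of the integral that comes from $[0,\rho]$ is at most its share when $z=0$, which is $\theta$.

For the second claim, $\Lambda(s)\le P(\zeta+\zeta'\le2z)=\Phi\big(z\sqrt{2/(1+\rho)}\big)$, which is $o(\Phi(z))$ as $z\to-\infty$. ∎

### A.2 Proof of Corollaries 1 and 2

Condition on $g$ and the groups. Under the null, $y_\ell=Z(S_\ell)/\sqrt{Nv}$ defines a centered Gaussian vector. Its covariance matrix has nonnegative entries, row sums $|S_\ell|/N$, and trace $(1+(n-1)\rho\kappa)/v$.

It follows that $\sum_\ell y_\ell$ is standard normal and independent of the residuals $y_\ell-(|S_\ell|/N)\sum_{\ell'}y_{\ell'}$. The expected sum of squared residuals is the trace minus $H$. This proves (2).

*Corollary 1.* By independence, the conditional rejection probability is $E\varphi(\hat v/v)$, where $\varphi(x)=2\Phi(-c\sqrt x)$ is convex and decreasing. By (2) and Theorem 2(a), the conditional mean of $\hat v/v$ is at most $\lambda+o_P(1)$. It is at most $1/v+o_P(1)$ if $H\to0$. Jensen's inequality gives the first two claims.

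With $\hat q$ equal groups, $\hat v/v$ is a weighted sum of $\hat q-1$ independent $\chi_1^2$ variables. The expectation of $\varphi$ is a symmetric convex function of the weights. For a given total weight, it is therefore smallest when the weights are equal. This gives the Student bound.

*Corollary 2(a).* Fix a nonconstant sign vector $\epsilon$. Let $y^+$ and $y^-$ be the sums of $y_\ell$ over its positive and negative coordinates. The sign change increases the statistic exactly when $y^+y^-<0$. This event has probability $\frac12-\frac1\pi\arcsin r_\epsilon$, where $r_\epsilon\ge0$ is the correlation of the two sums.

The two variances add to at most one, so $\arcsin r_\epsilon\ge r_\epsilon\ge2\operatorname{Cov}(y^+,y^-)$. The constant sign vectors tie, so each contributes $1/2$ in expectation, and for them the covariance is zero. The average of the covariance over all $\epsilon$ is one quarter of the sum of the off-diagonal entries, which is $(n-1)\rho(1-\kappa)/(4v)$. Therefore

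$$\int_0^1[P(\hat p\le\alpha)-\alpha]\,d\alpha=\frac12-E\hat p\ge\frac{(n-1)\rho\,E[1-\kappa]}{2\pi v}.$$

Theorem 2(a) gives $1-\kappa\ge(1-\theta)(1-H)-o_P(1)$. The claim follows because $(n-1)\rho(1-\theta)/v=1-\lambda$.

*Corollary 2(b).* Since $\kappa\to0$, the conditional mean of $\sum_\ell y_\ell^2$ is $1/v+o_P(1)$. Its conditional variance is at most $2H$, and the conditional mean of $\sum_\ell y_\ell^4$ is at most $3H$. Thus $\sum_\ell y_\ell^2-1/v\to0$ and $\max_\ell|y_\ell|\to0$ in probability.

Along any subsequence on which $1/v\to\gamma\ge0$, Lindeberg's theorem shows that the sign-change distribution of $\sum_\ell\epsilon_\ell y_\ell$ converges in probability to $\mathrm N(0,\gamma)$. The observed sum is standard normal, so the claim follows.

*Corollary 2(c).* Since $\kappa\to1$, the conditional covariance of $y$ tends to $I_{\hat q}/\hat q$. Its law therefore converges in total variation to a law that is invariant under sign changes. Under that law $\hat p$ is uniform. ∎
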